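# Why does the Marandi–den Hertog theorem on constraint-wise uncertainty hold? A short proof without multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** Marandi and den Hertog prove that static and adjustable robust optimization have the same optimal value for the following class of problems. The uncertainty is constraint-wise, the uncertainty set and the set of adjustable decisions are convex and compact, and the functions are continuous, concave in the uncertain parameters and convex in the adjustable variables. We give a short, self-contained proof. Its one substantial step shows that, if every scenario is feasible, then any single constraint of any scenario can be imposed on all scenarios without making one of them infeasible. The proof uses only compactness and the connectedness of convex sets. It needs no multipliers and no separation, duality, minimax or fixed point theorem. It also allows convexity and concavity of the functions to be weakened to quasi-convexity and quasi-concavity.

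**Keywords** Robust Optimization, Adjustable Robust Optimization, Constraint-wise Uncertainty, Level Set Method

**Mathematics Subject Classification** 90C17, 90C47, 49K35

## 1 Introduction

In static Robust Optimization (RO), a single decision has to be feasible for every scenario in an uncertainty set. In Adjustable Robust Optimization (ARO), some of the variables may be chosen after the scenario has been observed. This freedom can lower the worst-case cost, but it usually makes the problem much harder. It is therefore useful to understand when it brings no gain.

Ben-Tal et al. [2] show that there is no gain for linear problems with constraint-wise uncertainty, under convexity and compactness assumptions. Marandi and den Hertog [10, Theorem 2] extend this to continuous functions that are concave in the uncertain parameters and convex in the adjustable variables, both of which range over convex compact sets. This is the main theorem of [10] and the subject of the present paper.

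The proof in [10] follows [2] and argues by contradiction. A covering argument selects finitely many constraints such that every static decision violates one of them by a uniform margin. A theorem of the alternative for convex inequalities (see Fan et al. [5]), which rests on separation, then supplies weights for these constraints. The weights are grouped by constraint and normalized to define an averaged scenario. Finally, Jensen's inequality and a summation show that this scenario is infeasible.

The other proofs that we know work under different hypotheses. Marandi and den Hertog [10, Theorem 4] give a second argument under Slater-type conditions, based on robust duality of the kind introduced by Beck and Ben-Tal [1]. Bertsimas et al. [4, Appendix A.2] use Fourier–Motzkin elimination, for linear problems with fixed recourse.

Our method comes from minimax theory. Wu [12] brings connectedness into that subject, and Joó [7] proves the minimax theorem by the method of level sets. Komiya [9], Kindler [8], and Frenk and Kassay [6] give elementary proofs of Sion's minimax theorem [11] along similar lines. We borrow two ideas from this work: following a convex level set while the parameter moves along a segment, and restricting the domain to a level set in order to iterate. These arguments treat a single function. They do not apply directly to the maximum of several constraint functions, which need not be quasi-concave in the uncertain parameters (Appendix A). What we add is an induction hypothesis that covers all scenarios at once, and that can be verified by moving the parameters of only one constraint.

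This paper makes two contributions:

1. We prove [10, Theorem 2] in full from first principles. Of the earlier proof, only one appeal to compactness remains. The margin, the theorem of the alternative, the weights and the averaged scenario are not needed.
2. Since we never add two constraints together, the functions only need to be quasi-concave in the uncertain parameters and quasi-convex in the adjustable variables, with the other assumptions unchanged.

Section 2 gives the definitions and the proof. For completeness, it also derives the fixed recourse theorem and the corollary on hybrid uncertainty of [10], by the brief arguments given there. Section 3 records two classical special cases, and Section 4 concludes.

## 2 Main results

Section 2.1 fixes the notation. Section 2.2 treats constraint-wise uncertainty, and Section 2.3 allows additional parameters that are shared by several constraints.

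### 2.1 Preliminaries

We use the model of [10]:

$$
\inf_{x\in\mathcal X}\ \inf_{y\in\mathcal Y(x)}\ \{\, f(\zeta,x,y) : g_i(\zeta,x,y)\le 0,\ i=1,\dots,m \,\}. \tag{1}
$$

The scenario $\zeta$ lies in a nonempty set $\mathcal Z\subseteq\mathbb R^l$. The non-adjustable variable $x$ lies in a nonempty set $\mathcal X\subseteq\mathbb R^r$, and the adjustable variable $y$ lies in $\mathcal Y(x)\subseteq\mathbb R^n$. We set $\inf\emptyset=+\infty$. For a target value $t\in\mathbb R$, consider the system

$$
f(\zeta,x,y)\le t,\qquad g_i(\zeta,x,y)\le 0,\quad i=1,\dots,m. \tag{2}
$$

**Definition 1 (Static Robust Optimization)** The static robust counterpart of (1) has the value

$$
Opt(RC)=\inf\{\,t : \exists x\in\mathcal X\ \ \exists y\in\mathcal Y(x)\ \ \forall\zeta\in\mathcal Z:\ (2)\text{ holds}\,\}.
$$

**Definition 2 (Adjustable Robust Optimization)** The adjustable robust counterpart of (1) has the value

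$$
Opt(ARC)=\inf\{\,t : \exists x\in\mathcal X\ \ \forall\zeta\in\mathcal Z\ \ \exists y\in\mathcal Y(x):\ (2)\text{ holds}\,\}.
$$

This value is also written as $\inf_x\sup_\zeta$ of the inner infimum in (1). The two forms agree: every $t$ admitted in Definition 2 is at least that number, and every real $t$ above that number is admitted.

**Definition 3 (Constraint-wise Uncertainty [2])** The uncertainty is constraint-wise if $\zeta=(\zeta_0,\dots,\zeta_m)$ and $\mathcal Z=\mathcal Z_0\times\dots\times\mathcal Z_m$, where $f$ depends on $\zeta$ only through the block $\zeta_0$, and $g_i$ only through the block $\zeta_i$.

**Definition 4 (Fixed Recourse Problem [10])** Problem (1) has fixed recourse if each of $f,g_1,\dots,g_m$ is the sum of a continuous function of $(x,y)$ and a continuous function of $(\zeta,x)$.

**Assumptions.** As in [10], the functions $f,g_1,\dots,g_m$ are always real-valued and continuous. Each result states which of the following conditions it needs.

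- (i) **Constraint-wise uncertainty**: Definition 3 applies.
- (ii) **Convex uncertainty set**: $\mathcal Z$ is convex.
- (iii) **Convex compact adjustable set**: $\mathcal Y(x)$ is convex and compact for every $x\in\mathcal X$.
- (iv) **Quasi-concavity in $\zeta$**: For fixed $x\in\mathcal X$ and $y\in\mathcal Y(x)$, each of $f,g_1,\dots,g_m$ is quasi-concave on $\mathcal Z$. That is, on any segment it is at least the smaller of its two endpoint values.
- (v) **Quasi-convexity in $y$**: For fixed $x\in\mathcal X$ and $\zeta\in\mathcal Z$, each of $f,g_1,\dots,g_m$ has convex sublevel sets in $\mathcal Y(x)$.
- (vi) **Compact uncertainty set**: $\mathcal Z$ is compact.
- (vii) **Fixed recourse**: Definition 4 applies.

Apart from basic properties of compact sets, we use one fact, which expresses that convex sets are connected:

> **(C)** If a convex set is covered by two closed sets and meets both, then it meets their intersection.

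### 2.2 Constraint-wise uncertainty

Under Assumption (i), fix $x\in\mathcal X$ and $t\in\mathbb R$. Write $G_0(\zeta_0,y)=f(\zeta,x,y)-t$ and $G_i(\zeta_i,y)=g_i(\zeta,x,y)$ for $i=1,\dots,m$, and define

$$
H_i(\zeta_i)=\{\,y\in\mathcal Y(x) : G_i(\zeta_i,y)\le 0\,\},\qquad F(\zeta)=\bigcap_{i=0}^m H_i(\zeta_i).
$$

Thus $F(\zeta)$ is the set of solutions of (2) in scenario $\zeta$. By Definitions 1 and 2, the equality $Opt(RC)=Opt(ARC)$ follows once we show, for all $x$ and $t$, that

$$
F(\zeta)\neq\emptyset\ \text{ for all }\zeta\in\mathcal Z
\quad\Longrightarrow\quad
\bigcap_{\zeta\in\mathcal Z}F(\zeta)\neq\emptyset. \tag{3}
$$

Indeed, the converse of (3) is trivial, so both infima are then taken over the same set of values $t$. This includes infeasible and unbounded problems.

#### 2.2.1 Non-fixed recourse problems

Concave functions are quasi-concave and convex functions are quasi-convex. Hence the next theorem contains [10, Theorem 2].

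**Theorem 1** *Under Assumptions (i) "Constraint-wise uncertainty", (ii) "Convex uncertainty set", (iii) "Convex compact adjustable set", (iv) "Quasi-concavity in $\zeta$" and (v) "Quasi-convexity in $y$", we have $Opt(RC)=Opt(ARC)$.*

*Proof* We prove (3). The sets $H_i(\zeta_i)$ are compact and convex, by continuity, (iii) and (v). Call a set $K\subseteq\mathcal Y(x)$ *sufficient* if it is compact and convex and meets $F(\zeta)$ for every $\zeta\in\mathcal Z$. By the hypothesis of (3), $\mathcal Y(x)$ is sufficient.

**Claim.** *If $K$ is sufficient, then so is $K\cap H_i(\eta)$, for every $i\in\{0,\dots,m\}$ and $\eta\in\mathcal Z_i$.*

Fix $\zeta\in\mathcal Z$, and put $A=H_i(\zeta_i)$ and $B=H_i(\eta)$. We need a point of $K\cap B$ in $F(\zeta)$. For $s\in[0,1]$, let $\zeta^s$ be $\zeta$ with its $i$-th block replaced by $(1-s)\zeta_i+s\eta$. By (i) and (ii) we have $\zeta^s\in\mathcal Z$, so the convex set

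$$
F_s=K\cap F(\zeta^s)
$$

is nonempty. By (iv), each $y\in F_s$ satisfies $\min\{G_i(\zeta_i,y),G_i(\eta,y)\}\le G_i(\zeta_i^s,y)\le 0$. Hence

$$
F_s\subseteq A\cup B. \tag{4}
$$

The interval $[0,1]$ is therefore covered by

$$
S_A=\{\,s : F_s\cap A\neq\emptyset\,\}\quad\text{and}\quad S_B=\{\,s : F_s\cap B\neq\emptyset\,\},
$$

and $0\in S_A$, $1\in S_B$. The set $S_A$ is closed, because it is the projection of the compact set

$$
\{\,(s,y)\in[0,1]\times(K\cap A) : G_j(\zeta^s_j,y)\le 0,\ j=0,\dots,m\,\}.
$$

Likewise $S_B$ is closed. By (C), some $s$ lies in $S_A\cap S_B$. For this $s$, the set $F_s$ meets both $A$ and $B$. By (4) and (C), it contains a point $y\in A\cap B$.

This point lies in $K\cap B$ and in $A=H_i(\zeta_i)$. It also lies in $H_j(\zeta_j)$ for every $j\neq i$, since those blocks were not moved. So $y\in K\cap B\cap F(\zeta)$, which proves the claim.

Starting from $\mathcal Y(x)$ and applying the claim repeatedly, we find that every finite intersection of the sets $H_i(\eta)$, with $0\le i\le m$ and $\eta\in\mathcal Z_i$, is sufficient and hence nonempty. By compactness, all these sets have a common point. This proves (3). □

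**Remark 1** Compactness of $\mathcal Z$ is a standing assumption in [10], but neither the proof above nor that of [10, Theorem 2] uses it. Quasi-convexity, in contrast, is not enough for the earlier proof, because the theorem of the alternative applied there requires convex functions.

#### 2.2.2 Fixed recourse problems

The companion result [10, Theorem 1] needs no convexity. Its original proof is already elementary, and we only restate it in terms of (3).

**Theorem 2 ([10])** *Under Assumptions (i) "Constraint-wise uncertainty", (vi) "Compact uncertainty set" and (vii) "Fixed recourse", we have $Opt(RC)=Opt(ARC)$.*

*Proof* Suppose that every $F(\zeta)$ is nonempty, and take any $y^0\in\mathcal Y(x)$. For each $i$, let $\bar\zeta_i$ maximize $G_i(\cdot,y^0)$ over the compact set $\mathcal Z_i$. By (vii), the difference $G_i(\zeta_i,y)-G_i(\bar\zeta_i,y)$ does not depend on $y$, so it is nonpositive for all $\zeta_i\in\mathcal Z_i$ and $y\in\mathcal Y(x)$. By (i), $\bar\zeta=(\bar\zeta_0,\dots,\bar\zeta_m)$ belongs to $\mathcal Z$. The nonempty set $F(\bar\zeta)$ is thus contained in every $F(\zeta)$, and (3) holds. □

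### 2.3 Non-constraint-wise uncertainty

Now let the functions depend on a further uncertain parameter $\alpha\in\mathcal A$, which may occur in the objective and in several constraints. If $y$ may adjust to both $\alpha$ and $\zeta$, the optimal value is

$$
Opt(HARC)=\inf_{x\in\mathcal X}\,\sup_{\alpha\in\mathcal A}\,\sup_{\zeta\in\mathcal Z}\,\inf_{y\in\mathcal Y(x)}\{\,f(\zeta,\alpha,x,y) : g_i(\zeta,\alpha,x,y)\le 0\ \ \forall i\,\}.
$$

If $y$ may adjust only to $\alpha$, it is

$$
Opt(HARC_\alpha)=\inf_{x\in\mathcal X}\,\sup_{\alpha\in\mathcal A}\,\inf_{y\in\mathcal Y(x)}\Big\{\sup_{\zeta\in\mathcal Z}f(\zeta,\alpha,x,y) : g_i(\zeta,\alpha,x,y)\le 0\ \ \forall i,\ \forall\zeta\in\mathcal Z\Big\}.
$$

The deduction of [10, Corollary 1] carries over to our assumptions.

**Corollary 1** *If, for each fixed $\alpha\in\mathcal A$, the problem satisfies the assumptions of Theorem 1 or of Theorem 2, then $Opt(HARC)=Opt(HARC_\alpha)$.*

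*Proof* Fix $x$ and $\alpha$, and apply the relevant theorem with $\mathcal X=\{x\}$. It shows that the expressions following $\sup_{\alpha\in\mathcal A}$ in the two displays are equal. □

## 3 Applications

Two classical results are special cases of Theorem 1. Neither was used in its proof.

### 3.1 The minimax theorem

Take $m=0$, and let $\mathcal X$ be a single point. Let $\mathcal Z\subseteq\mathbb R^l$ and $\mathcal Y\subseteq\mathbb R^n$ be nonempty and convex, with $\mathcal Y$ compact. For a continuous function $f$ that is quasi-concave in $\zeta$ and quasi-convex in $y$, Theorem 1 gives

$$
\inf_{y\in\mathcal Y}\sup_{\zeta\in\mathcal Z}f(\zeta,y)=\sup_{\zeta\in\mathcal Z}\inf_{y\in\mathcal Y}f(\zeta,y).
$$

This is the continuous, finite-dimensional case of Sion's theorem [11]. In the same way, [10, Theorem 2] contains the minimax theorem for continuous concave-convex functions on convex compact sets. Any self-contained proof of it therefore has to establish a minimax theorem. In our proof, the passage from $m=0$ to general $m$ costs only the observation that the blocks $j\neq i$ do not move.

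### 3.2 The robust counterpart and the worst instance

Let $\mathcal X$ again be a single point, now with $m$ arbitrary. Then $Opt(ARC)$ is the supremum over $\zeta$ of the optimal values of the instances (1). Under Assumptions (i)–(v), Theorem 1 says that the robust optimal value equals this supremum. Taking $f=0$ shows that the robust constraints have a common solution exactly when every instance is feasible. For linear programs, these statements go back to Ben-Tal and Nemirovski [3].

## 4 Conclusion

We have proved that static and adjustable robust optimization have equal values under constraint-wise uncertainty with a convex uncertainty set, convex compact adjustable sets, and continuous functions that are quasi-concave in the parameters and quasi-convex in the adjustable variables. This includes the theorem of Marandi and den Hertog.

The proof also explains the equality. A decision maker who can respond to every scenario can commit in advance to any one constraint of any one scenario, and still respond to every scenario. Such commitments can be accumulated, and by compactness they can all be made at once. The result is a static solution.

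## Appendix

### A Illustrative example

**Example 1 (Why only one block is moved)** Take $f=0$, $t=0$ and $\mathcal Y=[0,1]$, with the constraints

$$
\zeta_1-y\le 0,\qquad \zeta_2-y\le 0,\qquad (\zeta_1,\zeta_2)\in[0,1]^2.
$$

All assumptions of Theorem 1 hold, and $F(\zeta)=[\max\{\zeta_1,\zeta_2\},1]$. In particular,

$$
F(1,0)=F(0,1)=\{1\},\qquad F(\tfrac12,\tfrac12)=[\tfrac12,1].
$$

The feasible set at the midpoint is not covered by the feasible sets at the endpoints. So the aggregated constraint $\max\{\zeta_1,\zeta_2\}-y$ is not quasi-concave in $\zeta$, and Sion's theorem does not apply to it. Moving a single block is what secures the inclusion (4), and constraint-wise uncertainty guarantees that such a move stays in $\mathcal Z$. □
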